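\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ee}{\mathsf e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\noindent\textbf{\Large The Sharp Error of the Chi-Square Approximation for Mixed Portmanteau Tests}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering\small Highlights}
\begin{itemize}
\item The null distribution of mixed portmanteau statistics is expanded uniformly in the number of lags $m$, up to half the sample size $n$.
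\item The chi-square approximation has error $O(m/n)$, and this order is attained.
\item The leading error term is the same for every model, estimator and innovation law covered.
\item An explicit rescaling removes this term.
\end{itemize}

\begin{abstract}
Mahdi (2020) gave a joint normal limit for a fixed number of auto- and cross-correlations of the residuals and squared residuals of a conditional location-scale model. We determine the accuracy of such approximations when the number of lags $m$ may be as large as $n/2$. For a projected mixed statistic with Ljung--Box weights, the Kolmogorov distance to the chi-square law is $O(m/n)$. If $m\to\infty$ and $m/n\to0$, it equals $\{(2\pi e)^{-1/2}J_0/J+o(1)\}m/n$, where $J$ correlation functions are combined and $J_0$ of them are autocorrelation functions. A rescaling that requires no further estimation reduces the error to $O(\sqrt m/n+(m/n)^{3/2})$. With Box--Pierce weights the error has the larger order $\min(1,m^{3/2}/n)$. The innovations may be skewed, but they must be smooth functions of Gaussian vectors and have all moments. The results cover ARMA models, a class of ARMA--GARCH models, and the classical Ljung--Box test.
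\end{abstract}

\noindent{\it Keywords:} ARMA and GARCH models; Berry--Esseen bound; Cross-correlation; Edgeworth expansion; Mixed portmanteau tests; Stein's method.

\section{Introduction}

A fitted time series model is usually checked through the correlations left in its residuals. Box and Pierce (1970) and Ljung and Box (1978) used residual autocorrelations to check the conditional mean. McLeod and Li (1983) and Li and Mak (1994) used squared residuals to check the conditional variance. Wong and Ling (2005) combined the two, and Psaradakis and V\'avra (2019) studied cross-correlations between different powers.

Mahdi (2020) brought the three ingredients together. His Theorem 3.1 states that, for a fixed number $m$ of lags, the three vectors of correlations are jointly asymptotically normal. Its covariance matrix is computed for Gaussian innovations. His simulations indicate that Ljung--Box weights control the size better than Box--Pierce weights.

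For fixed $m$, the first-order theory is well developed. Chen (2008) treated power transformations with non-Gaussian innovations. Katayama (2008) removed the effect of estimation by a projection, and Francq, Verdebout and Zako\"ian (2023) extended this to general location-scale models. Other pivotal statistics are due to Delgado and Velasco (2011), Velasco and Wang (2015) and Gourieroux and Jasiak (2023). For $m\to\infty$, Hong (1996) and Xiao and Wu (2014) proved normal limits for sums of squared autocorrelations.

These limit theorems do not say how the size of a test depends on $m$. Edgeworth expansions for dependent data (G\"otze and Hipp, 1983) concern a fixed dimension. The chi-square bounds of Gaunt, Pickett and Reinert (2017) reach order $1/n$ for independent observations and smooth test functions. Moment calculations for Gaussian white noise show that the Box--Pierce statistic has too small a mean and the Ljung--Box statistic too large a variance (Davies, Triggs and Newbold, 1977; Ljung and Box, 1978). Kan and Wang (2010) proposed matching these two moments. We know of no sharp bound on the distribution function for growing $m$, even for the ordinary Ljung--Box test.

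In this article we obtain such a bound, together with its leading term, for mixed statistics in nonlinear models with estimated parameters. The price is stronger moment and smoothness assumptions than the limit theorem needs. The proof uses Tikhomirov's (1980) differential equation for the characteristic function, the Stein kernels of Nourdin and Peccati (2012), and integration by parts in the manner of Watanabe (1987). As in Gaunt et al.\ (2017), terms of order $n^{-1/2}$ vanish because the statistic is, to first order, an even function of the correlations.

Section 2 gives the assumptions. Section 3 defines the statistics and states the main theorem. Section 4 applies it to standard models, and Section 5 concludes. All proofs are in the Appendix.

\section{The model and the assumptions}

Consider the stationary model
\begin{equation}\label{model}
z_t=\mu_t(\theta_0)+\varepsilon_t,\qquad \varepsilon_t=\xi_t\sqrt{h_t(\theta_0)},
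\end{equation}
where $\mu_t(\theta)$ and $h_t(\theta)>0$ are functions of $z_{t-1},z_{t-2},\dots$, and $\theta_0$ is an interior point of a subset of $\mathbb R^l$. As in Mahdi (2020), the values before $t=1$ are taken as given. The standardized residuals are $e_t(\theta)=\{z_t-\mu_t(\theta)\}/\sqrt{h_t(\theta)}$.

\begin{description}
\item[A1.] $\xi_t=g(N_t)$ has mean zero and variance one. The $N_t$ are i.i.d.\ standard Gaussian vectors of a fixed dimension, $g$ is $C^\infty$, and $g$ and its derivatives have Gaussian moments of all orders.
\end{description}
Examples are the standardized normal, chi-square, lognormal and Laplace laws.

Let $\partial_t$ be the gradient with respect to $N_t$. A stationary sequence $A_t=A(N_t,N_{t-1},\dots)$ is \emph{regular} if, for all $k\ge0$ and $p\ge2$, there are $K<\infty$ and $\rho<1$ such that
$$\|\partial_{t-j_1}\cdots\partial_{t-j_k}A_t\|_p\le K\rho^{j_1+\dots+j_k}\qquad(j_1,\dots,j_k\ge0).$$
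Derivatives are taken in the Sobolev sense. A stationary family $A_t(\theta)$, of class $C^\infty$ in $\theta$, is \emph{admissible} if every $\theta$-derivative, including that of order zero, has two properties. It is regular at $\theta_0$, and for each $p$ its supremum over some neighbourhood of $\theta_0$ is in $L^p$.

\begin{description}
\item[A2.] $e_t(\theta)$ is admissible.
\item[A3.] With probability $1-O(1/n)$, the estimator $\widehat\theta$ lies within $n^{-1/4}$ of $\theta_0$ and solves $\sum_{t=1}^n\varphi_t(\theta)=0$. Here $\varphi_t(\theta)\in\mathbb R^l$ is admissible, $\E\varphi_t(\theta_0)=0$, and $\Sigma=-\E\,\partial\varphi_t(\theta_0)/\partial\theta^\top$ is nonsingular.
\end{description}
The proof of Lemma \ref{lem:est} shows that such a root exists and is unique with probability $1-O(1/n)$. Thus A3 selects the consistent root. Its linear part is $\Delta=\Sigma^{-1}n^{-1/2}\sum_{t=1}^n\varphi_t(\theta_0)$.

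\section{The test statistics and their null distribution}

Fix a vector $\psi(x)$ of distinct positive integer powers of $x$; the main case is $(x,x^2)^\top$. Let $\eta(x)$ be $\psi(x)-\E\psi(\xi_t)$ multiplied by the inverse of the lower Cholesky factor of $\Var\psi(\xi_t)$. This matrix is nonsingular because $\xi_t$ has infinite support. Then $\eta_t=\eta(\xi_t)$ has mean zero and identity covariance. Let $\widehat\eta_t(\theta)$ be obtained from $\psi(e_t(\theta))$ in the same way, using the sample mean and the sample covariance with divisor $n$.

Choose a set $\cJ$ of $J\ge1$ ordered pairs $(a,b)$ of coordinates, and let $J_0$ be the number of pairs with $a=b$. The choices of Mahdi (2020) consist of $(1,1)$, $(2,2)$ and one of $(1,2)$, $(2,1)$, so that $J=3$ and $J_0=2$. For $j=(a,b,k)$ with $(a,b)\in\cJ$ and $1\le k\le m$, put
$$r_j(\theta)=\frac1n\sum_{t=k+1}^n\widehat\eta_{a,t}(\theta)\widehat\eta_{b,t-k}(\theta),\qquad R_j(\theta)=\frac{n\,r_j(\theta)}{\sqrt{n-k}},\qquad \widehat R=R(\widehat\theta)\in\mathbb R^{Jm},$$
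and
$$S_j=\frac1{\sqrt{n-k}}\sum_{t=k+1}^n\eta_{a,t}\eta_{b,t-k},\qquad
\bar X_j=\sqrt{1-\frac kn}\;\E\Big[\eta_{b,t-k}\frac{\partial\eta_a(e_t(\theta_0))}{\partial\theta^\top}\Big].$$

Let $r$ be the rank of the infinite matrix whose rows are the expectations in $\bar X_j$, for $k\ge1$. It can be smaller than $l$, since correlations ignore location and scale. Order the parameters so that the first $r$ columns are linearly independent, and let $m_0\ge1$ be such that they are already independent on the lags $k\le m_0$. Let $X$ consist of the first $r$ columns of $\bar X$, and $\widehat X$ of the first $r$ columns of $n^{-1/2}\partial R(\widehat\theta)/\partial\theta^\top$. Following the projection idea of Katayama (2008), define
\begin{equation}\label{stat}
C=\frac{n+2}{n}\,\widehat R^\top\big\{I-\widehat X(\widehat X^\top\widehat X)^{-1}\widehat X^\top\big\}\widehat R,\qquad d=Jm-r .
\end{equation}
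Without the projection this is $n(n+2)\sum_jr_j^2(\widehat\theta)/(n-k)$. The Box--Pierce version $\dot C$ uses $\sqrt n\,r_j$ in place of $R_j$, also in $\widehat X$, and omits the factor $(n+2)/n$. A statistic is set to zero if a matrix to be inverted is singular.

Write $G_d$ for the $\chi^2_d$ distribution function and $\phi$ for the standard normal density. Matrix norms $\|\cdot\|$ are Hilbert--Schmidt norms.

\begin{theorem}\label{main}
Let model \eqref{model} be correctly specified and let A1--A3 hold. There is a constant $K$, independent of $n$ and $m$, with the following properties.
\begin{enumerate}
\item[(a)] Let $1\le m\le n/2$ and $\mathcal G\sim\mathcal N_{Jm}(0,\Omega)$, where $\Omega=\Var(S+\bar X\Delta)$. For every $C^2$ function $\Psi$ with $|\Psi|,|\nabla\Psi|,\|\nabla^2\Psi\|\le1$,
$$|\E\Psi(\widehat R)-\E\Psi(\mathcal G)|\le Km/\sqrt n .$$
\item[(b)] Let $m_0\le m\le n/2$ and $d\ge5$. With $y=(x-d)/\sqrt{2d}$,
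$$\sup_x\Big|\PP(C\le x)-G_d(x)+\frac{J_0}{J}\,\frac mn\,y\phi(y)\Big|\le K\Big\{\frac{\sqrt m}{n}+\Big(\frac mn\Big)^{3/2}\Big\}.$$
\item[(c)] For the same values of $m$ as in (b),
$$\sup_x\Big|\PP(\dot C\le x)-G_d\Big(x+\frac{Jm^2}{2n}\Big)\Big|\le K\frac mn .$$
\end{enumerate}
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Part (b) suggests the rescaled statistic
$$C^\dagger=d+\frac{C-d}{1+J_0m/(Jn)} .$$

\begin{corollary}\label{cor:sharp}
Under the conditions of Theorem \ref{main}(b),
$$\sup_x|\PP(C\le x)-G_d(x)|\le K\frac mn,\qquad
\sup_x|\PP(C^\dagger\le x)-G_d(x)|\le K\Big\{\frac{\sqrt m}n+\Big(\frac mn\Big)^{3/2}\Big\}.$$
If $m\to\infty$ and $m/n\to0$, then
$$\frac nm\sup_x|\PP(C\le x)-G_d(x)|\to\frac{J_0}{J\sqrt{2\pi e}},\qquad
\sup_x|\PP(\dot C\le x)-G_d(x)|\asymp\min\Big(1,\frac{m^{3/2}}n\Big).$$
\end{corollary}

\begin{remark}
Part (a) extends the joint normal approximation of Mahdi (2020) to $m=o(\sqrt n)$ and supplies a rate. The orthogonalization matters under skewness. Even with no estimated parameter, the lag-$k$ sample autocorrelations of $\xi_t$ and $\xi_t^2$ have limiting correlation $\mathrm{Corr}(\xi_t,\xi_t^2)^2$, so their covariance matrix is not block diagonal.
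\end{remark}

\begin{remark}
At $m=\lfloor\sqrt n\rfloor$, a value used in Mahdi's simulations, and with $J_0>0$, the errors of $\dot C$ and $C$ have exact orders $n^{-1/4}$ and $n^{-1/2}$. The error of $C^\dagger$ is $O(n^{-3/4})$. To leading order, a nominal 5\% test based on $C$ has size $0.05+0.17\,(J_0/J)\,m/n$. The rescaling is a variance adjustment of the kind used by Kan and Wang (2010) for white noise. The theorem shows that it improves the order of the error, and that one factor serves for all models and innovation laws satisfying A1--A3.
\end{remark}

\section{Applications}

\subsection{ARMA and GARCH models}

\begin{proposition}\label{prop:models}
Let A1 hold and let $z_t$ be a causal and invertible ARMA process, with or without an unknown mean. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $h_t$ is constant.
\item[(ii)] $h_t=\omega_0+\alpha_0\varepsilon_{t-1}^2+\beta_0h_{t-1}$, with $\omega_0,\alpha_0,\beta_0>0$ and $\alpha_0+\beta_0<1$, and all roots of the AR and MA polynomials have modulus greater than $\beta_0^{-1/2}$.
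\end{enumerate}
Then $e_t(\theta)$ and the Gaussian quasi-score are admissible. Hence, if $\Sigma$ is nonsingular, Theorem \ref{main} applies to the consistent root of the quasi-likelihood equation.
\end{proposition}

No fourth moment of $z_t$ is required. With Gaussian innovations, the proposition covers seven of the eight null models in the size study of Mahdi (2020). The exception is the AR(1)--ARCH(1) model.

\subsection{The classical Ljung--Box test}

For ARMA residuals the projection can be dropped once $m$ is logarithmically large.

\begin{corollary}\label{cor:LB}
In case (i), let the ARMA$(p,q)$ model be identified and fitted by the consistent quasi-likelihood root. There is a constant $K_0$ such that, for $n$ large and $K_0\log n\le m\le n/2$, Theorem \ref{main}(b) holds for the ordinary Ljung--Box statistic, with $J=J_0=1$ and $d=m-p-q$.
\end{corollary}

\section{Conclusions}

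The chi-square approximation for mixed portmanteau tests loses accuracy in proportion to $m/n$. The leading term comes from products of innovations at the four times $t$, $t-k$, $t-k'$ and $t-k-k'$. The other contributions of this order depend on the innovation law, but they are cancelled by the sample standardization. This is why a universal correction exists.

The results assume all moments, given pre-sample values and a known choice of the $r$ projected parameters. In particular, they do not cover Student-$t$ innovations, for which the fixed-lag limit theory remains available. We have not determined the minimal moment condition for the rate $m/n$, nor treated $d\le4$.

\section{Appendix}

Put
$$\lambda=m/n,\qquad\kappa=m^{-1/2}+\lambda^{1/2},\qquad\varpi=m^{1/2}+mn^{-1/4}.$$
Then $\kappa<2$, $\varpi\le K\kappa m$ and $\varpi^2\le K\kappa m^{3/2}$. In parts (b) and (c) we have $d\asymp m$, and the bound in (b) is $K\kappa\lambda$. Constants $K$ and $\rho<1$ may change from line to line. All bounds are uniform in $n$, $m$ and the lags.

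\subsection{Gaussian calculus}

Let $D=(\partial_t)_{t\in\mathbb Z}$ be the Malliavin derivative, $\delta$ its adjoint, and $P_x$ the Ornstein--Uhlenbeck semigroup. For a Hilbert-valued variable $A$, write $A=\cO(a)$ if $\|D^kA\|_p\le K_{k,p}\,a$ for all $k\ge0$ and $p\ge2$. We use the following facts (Nualart, 2006, Sections 1.3--1.5).
\begin{itemize}
\item $\cO(a)\cO(b)=\cO(ab)$, and both $D$ and $\delta$ preserve $\cO(a)$.
\item $\|A-\E A\|_p\le K_p\|DA\|_p$ and $\delta(Au)=A\delta(u)-\langle u,DA\rangle$.
\item $A-\E A=\delta(u_A)$, where $u_A=\int_0^\infty e^{-x}P_xDA\,dx$. The operators $P_x$ contract $L^p$, and $DP_x=e^{-x}P_xD$.
\end{itemize}
By the last fact, two regular sequences have covariance $O(\rho^k)$ at distance $k$.

Call an array $(A_t)$, which may depend on $n$ and on the lags, \emph{local} if each seminorm
$$|A|_{k,p}=\sum_{j_1,\dots,j_k\in\mathbb Z}\sup_t\|\partial_{t-j_1}\cdots\partial_{t-j_k}A_t\|_p\qquad(k\ge0,\ p\ge2)$$
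is bounded. Regular sequences are local. Locality is preserved by products, arbitrary time shifts, bounded deterministic multipliers, and linear combinations whose coefficients are bounded in $\ell^1$.

A \emph{normalized sum} is $n^{-1/2}\sum_{t=1}^n(A_t-\E A_t)$ with $(A_t)$ local. The letters $V$ and $W$ always denote normalized sums, or arrays of them. A \emph{local field} is a vector whose coordinate $t'$ is $n^{-1/2}\sum_{t=1}^nA_{t,t-t'}$, where each $\sum_j|A_{\cdot,j}|_{k,p}$ is bounded.

\begin{lemma}\label{lem:sums}
\begin{enumerate}
\item[(i)] Normalized sums and local fields are $\cO(1)$, and $DW$ and $u_W$ are local fields. For local fields $u$ and $u'$, $\langle u,u'\rangle=\E\langle u,u'\rangle+n^{-1/2}W$.
\item[(ii)] Joint third moments of normalized sums are $O(n^{-1/2})$, and joint fourth cumulants are $O(n^{-1})$.
\item[(iii)] If the covariance matrix of $(W_j)_{j\le Jm}$ has bounded operator norm, then $\Var(\sum_jW_jW_j')=O(m)$.
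\end{enumerate}
\end{lemma}
\begin{proof}
(i) For fixed $j_1,\dots,j_k$, the terms $\partial_{t-j_1}\cdots\partial_{t-j_k}A_t$ with different $t$ occupy different coordinates of $D^kW$. Minkowski's inequality gives $\|D^kW\|_p\le|A|_{k,p}$ for $k\ge1$, and $\|W\|_p\le K\|DW\|_p$. Local fields are bounded in the same way. For $DW$ take $A_{t,j}=\partial_{t-j}A_t$, and for $u_W$ apply $\int e^{-x}P_x\,dx$ to this array. Finally, $\langle u,u'\rangle$ is the average over $1\le t\le n$ of the local array
$$\sum_{j,j'}A_{t,j}\cdot A'_{t-j+j',j'}\,1\{1\le t-j+j'\le n\}.$$

(ii) By (i), $\langle u_{W_1},DW_i\rangle=\Cov(W_1,W_i)+n^{-1/2}W_i'$. Hence $\E W_1W_2W_3=n^{-1/2}\E(W_2'W_3+W_2W_3')$. Likewise, a fourth cumulant is $n^{-1/2}$ times a sum of three third moments.

(iii) The fourth cumulants contribute $O(m^2/n)$. The remaining terms are at most $\tr\{\Var(W)\Var(W')\}+\sum_{i,j}\Cov(W_i,W_j')^2$. Both parts are $O(m)$, the second by Bessel's inequality.
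\end{proof}

By a \emph{polynomial} we mean a Hilbert-valued polynomial of bounded degree in variables $f(N_t)$, where $f$ ranges over a fixed finite set of functions with the smoothness and moments required in A1. The next lemma is a standard form of hypercontractivity.

\begin{lemma}\label{lem:poly}
A polynomial $A$ satisfies $A=\cO(\|A\|_2)$.
\end{lemma}
\begin{proof}
Choose an orthonormal basis $1,f_1,f_2,\dots$ of the finite-dimensional space of functions of a single $N_t$ that can occur. Then $A$ is a multilinear form in the $f_i(N_t)$ at distinct times, and $\|A\|_2^2$ is the sum of its squared coefficients. Group the terms by their latest time. This gives martingale differences $\sum_if_i(N_t)A_{t,i}$, with $A_{t,i}$ of lower degree and independent of $N_t$. Burkholder's inequality and induction on the degree give $\|A\|_p\le K\|A\|_2$.

Next, $\|\partial_tA\|_2^2$ is at most $K$ times the sum of the squared coefficients of the terms involving time $t$. Thus $\|DA\|_2\le K\|A\|_2$. Since $DA$ is again a polynomial, we may iterate.
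\end{proof}

\subsection{Correlations of the innovations}

The $S_j$ are orthonormal, and $S_j=\delta(u_j^\circ)$ for the local field
$$u_j^\circ=(n-k)^{-1/2}\sum_{t=k+1}^n\eta_{b,t-k}\,u_{\eta_{a,t}} .$$
Here $u_{\eta_{a,t}}$ has only the coordinate $t$ and is a function of $N_t$.

Let $M=X(X^\top X)^{-1}X^\top$ and $\Pi=I-M$. If $k_j$ is the lag of $j$, then $|X_j|\le K\rho^{k_j}$ and $|M_{ij}|\le K\rho^{k_i+k_j}$. In particular, the rows of $\Pi$ are bounded in $\ell^1$. Define
$$Z=\Pi S,\quad F_0=|Z|^2,\quad u_j=\sum_i\Pi_{ji}u_i^\circ,\quad T^\circ_{ij}=\langle u_i^\circ,DS_j\rangle-1\{i=j\},\quad T=\Pi T^\circ\Pi .$$
Then $Z_j=\delta(u_j)$ and $\langle u_i,DZ_j\rangle=\Pi_{ij}+T_{ij}$. The variables $Z_j$, $\sqrt nT^\circ_{ij}$ and $\sqrt nT_{ij}$ are normalized sums and polynomials. For a random vector $Y$ put $\dv Y=\sum_j\langle u_j,DY_j\rangle$. Also put
$$U_a=n^{-1/2}\sum_{t=1}^n(\eta_{a,t}^2-1),\qquad U=\sum_{(a,b)\in\cJ}(U_a+U_b),\qquad v=\Var U .$$

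\begin{lemma}\label{lem:Z}
\begin{enumerate}
\item[(i)] $(TZ)_i=\cO(\sqrt\lambda)$, $\E(T^\top Z)_j=O(n^{-1/2})$, and $\|T\|^2=\E\|T\|^2+\cO(\kappa m^2/n)$.
\item[(ii)] $F_0-d$ and $u_*=\sum_jZ_ju_j$ are $\cO(\sqrt m)$.
\item[(iii)] If all $Y_j=\cO(1)$, then $Z^\top Y=\dv Y+\cO(\varpi)$. In particular, $Z^\top W=\E Z^\top W+\cO(\varpi)$.
\item[(iv)] $\Var F_0=2d+(m^2/n)\{v+4J_0+O(\kappa)\}$ and $\Cov(U,F_0)=(m/\sqrt n)\{v+O(\kappa)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $i=(a,b,k)$, $j=(a',b',k')$ and $\pi_{ac,t}=\langle u_{\eta_{a,t}},D\eta_{c,t}\rangle$, a function of $N_t$. Then $\sqrt{(n-k)(n-k')}\,\langle u_i^\circ,DS_j\rangle$ equals
$$\sum_{t=k+1}^n\eta_{b,t-k}\big[1\{t>k'\}\pi_{aa',t}\eta_{b',t-k'}+1\{t\le n-k'\}\pi_{ab',t}\eta_{a',t+k'}\big].$$
Suppose $k\ne k'$. The Hoeffding components of $T^\circ_{ij}$ are supported on the sets $\{t-k,t-k'\}$ and $\{t-k,t+k'\}$, possibly with $t$ added. This has two consequences. First, $\E T^\circ_{ij}S_j$ and $\E T^\circ_{ij}S_i$ vanish unless $k'\in\{k,2k,k/2\}$. Second, for fixed $i$, a support determines $k'$ up to a bounded number of choices. So the covariance matrix of $(\sqrt nT^\circ_{ij})_j$ has bounded operator norm; the $J$ indices with $k'=k$ do not affect this.

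Thus the coordinates of $T^\circ S$ and $T^{\circ\top}S$ have mean $O(n^{-1/2})$. By Lemmas \ref{lem:sums}(iii) and \ref{lem:poly}, they are $\cO(\sqrt\lambda)$, and $\sum_j(T^\circ_{ij})^2$ differs from its mean by $\cO(\sqrt m/n)$. To insert $\Pi$, note that the coordinates of $T^\circ MS$ and $T^{\circ\top}MS$ are $\cO(n^{-1/2})$. Moreover $T_{ij}-T^\circ_{ij}=\cO(n^{-1/2}(\rho^{k_i}+\rho^{k_j}))$, so $\|T\|^2-\|T^\circ\|^2=\cO(\lambda)$.

(ii) We have $\E F_0=d$, and $\Var F_0=O(m)$ by Lemma \ref{lem:sums}(iii). By parts (i) and (ii) of that lemma,
$$\E|u_*|^2=\sum_{i,j}\E Z_iZ_j\langle u_i,u_j\rangle=\sum_j\E|u_j|^2+O(m^2/n)=O(m).$$
Now apply Lemma \ref{lem:poly}.

(iii) We have $Z^\top Y-\dv Y=\delta(\sum_jY_j'u_j^\circ)$, where $Y_j'=(\Pi Y)_j=\cO(1)$. Fix $c\ge0$ and let $\mathsf G_{ij}=\langle D^cu_i^\circ,D^cu_j^\circ\rangle$. If $i$ and $j$ have different lags, then $\E\mathsf G_{ij}=0$, because each nonzero summand retains an undifferentiated, independent factor $\eta_{b,t-k}$. Also $\mathsf G_{ij}$ is the average of a local array. Hence the operator norm of $\mathsf G$ is at most $K+\|\mathsf G-\E\mathsf G\|$, which is $O(1+m/\sqrt n)$ in every $L^p$. Since
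$$\Big|\sum_jD^{c'}Y_j'\otimes D^cu_j^\circ\Big|^2\le\|\mathsf G\|_{\rm op}\sum_j|D^{c'}Y_j'|^2,$$
Leibniz's rule gives $\sum_jY_j'u_j^\circ=\cO(\varpi)$. For the second assertion, use $\dv W=\E Z^\top W+\cO(m/\sqrt n)$.

(iv) By Lemma \ref{lem:sums}(ii) and $\sum_{i,j}|M_{ij}|\le K$,
$$\Var F_0-2d=\sum_{i,j}\mathrm{cum}(S_i,S_i,S_j,S_j)+O(\lambda).$$
The pairs with $k'\in\{k,2k,k/2\}$ contribute $O(\lambda)$. For the other pairs the cumulant is $\Cov(S_i^2,S_j^2)$. Represent a term of $S_i^2S_j^2$ by two edges of length $k$ and two of length $k'$ on the time axis. Its mean vanishes unless every vertex has degree at least two.

If the two edges of one length coincide, so do the other two, since neither lag is twice the other. If both pairs form paths on three vertices, each path must contain the ends of the other, which forces $k=k'$. Only two configurations therefore contribute.

The first consists of two doubled edges, which add to the covariance only when they share a vertex. The second is a cycle on $t,t-k,t-k',t-k-k'$. It occurs in four orders and has mean $1\{a=b=a'=b'\}$. Each pattern has $n-O(m)$ positions, so
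$$n\Cov(S_i^2,S_j^2)=\Cov(\eta_{a,0}^2+\eta_{b,0}^2,\ \eta_{a',0}^2+\eta_{b',0}^2)+4\cdot1\{a=b=a'=b'\}+O(\lambda).$$
Summation gives the first formula. Only doubled edges contribute to $\Cov(U,S_j^2)$. Hence $\Cov(U,|S|^2)=mv/\sqrt n$, while $\Cov(U,S^\top MS)=O(n^{-1/2})$.
\end{proof}

\subsection{The effect of estimation}

\begin{lemma}\label{lem:est}
There are variables $F$ and $\dot F$ such that $|C-F|+|\dot C-\dot F|\le K/n$ with probability $1-O(1/n)$, and a vector $Y$ with $Y_j=\cO(1)$, such that
\begin{gather}
F=F_0+2n^{-1/2}Z^\top Y+\cO(\kappa\lambda\sqrt m),\qquad \dot F=F-\frac{Jm^2}{2n}+\cO(\lambda\sqrt m),\label{Fexp}\\
\dv Y=-\tfrac12mU+\sqrt m\,W+\cO(m/\sqrt n).\label{divY}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: an enlarged parameter.} Put $x_t(\theta)=\eta(e_t(\theta))$, and let a dot over $x_t$ or $\Gamma$ denote a first derivative in $\theta$. Then $\widehat\eta_t(\theta)=\Gamma(\theta)\{x_t(\theta)-\bar x(\theta)\}$, where $\bar x$ is the sample mean of $x_t$ and $\Gamma$ is the inverse Cholesky factor of its sample covariance. Let $\widehat\vartheta$ collect $\widehat\theta$ and the values at $\widehat\theta$ of $\bar x$, $\Gamma$ and their first derivatives. Let $\vartheta_0$ be the population counterpart. In it, $\bar x=0$, $\Gamma=I$ and $\dot\Gamma_{aa}=-\E\eta_{a,t}\dot x_{a,t}$.

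At $\widehat\theta$, the vector $\widehat\eta_t$ and each of its first derivatives have the forms $\eta_t(\widehat\vartheta)$ and $\zeta_t(\widehat\vartheta)$, for admissible families $\eta_t(\vartheta)$ and $\zeta_t(\vartheta)$. We have $\eta_t(\vartheta_0)=\eta_t$, and $\zeta_t=\zeta_t(\vartheta_0)=\dot x_t-\E\dot x_t+\dot\Gamma\eta_t$ satisfies
\begin{equation}\label{zeta}
\E\zeta_t=0,\qquad\E\zeta_{a,t}\eta_{a,t}=0 .
\end{equation}

\emph{Step 2: smooth versions.} We use stochastic Taylor expansions, as in Bhattacharya and Ghosh (1978), of a large fixed order. They involve $O(n)$ normalized sums and $O(n)$ suprema of derivatives. By Markov's inequality, there is an event of probability $1-O(1/n)$ on which all of these are at most $n^{1/10}$ in modulus and $\widehat\theta$ is as in A3.

On this event, the map $\theta\mapsto\theta+\Sigma^{-1}n^{-1}\sum_t\varphi_t(\theta)$ moves $\theta_0$ by $O(n^{-2/5})$. It has Lipschitz constant $O(n^{-3/20})$ on the ball of radius $n^{-1/4}$ about $\theta_0$. It therefore has a unique fixed point there, which is $\widehat\theta$. Iterate it a fixed number of times from $\theta_0$, replace it by its Taylor expansion, and expand the other coordinates of $\widehat\vartheta$ likewise. Up to an error $O(n^{-20})$, this expresses $\widehat\vartheta-\vartheta_0$ as a fixed algebraic polynomial, without constant term, in finitely many variables $n^{-1/2}W$.

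Substitute this expression into the Taylor expansions of $\widehat R$ and $\widehat X$ about $\vartheta_0$, and keep the same symbols for the results. On the event above, the rows of $\widehat X$ with $k\le m_0$ are within $o(1)$ of those of $X$. So $\widehat X^\top\widehat X$ is bounded below, and the replacement changes $\widehat R$, $C$ and $\dot C$ by $O(1/n)$. We now have
$$\widehat\vartheta-\vartheta_0=n^{-1/2}V+n^{-1}Q+\cO(n^{-3/2}),$$
where $Q$ is quadratic in finitely many normalized sums. The $\theta$-part of $V$ is $\Delta$. Its $\Gamma_{aa}$-coordinate is $-U_a/2-\E(\eta_{a,t}\dot x_{a,t})\Delta$, where $\dot x_{a,t}$ is the row of derivatives. With multi-indices $\alpha$ for derivatives in $\vartheta$ at $\vartheta_0$, it follows that
\begin{equation}\label{norm}
\sum_{|\alpha|=1}V^\alpha\,\E[\eta_{a,t}\,\partial^\alpha\eta_{a,t}]=-U_a/2 .
\end{equation}

\emph{Step 3: expansions.} We have $\widehat R_j=\sum_\alpha(\widehat\vartheta-\vartheta_0)^\alpha(\sqrt n\,c_{\alpha,j}+W_{\alpha,j})$. Here $c_{\alpha,j}$ is $\sqrt{1-k/n}$ times the mean of $\partial^\alpha(\eta_{a,t}\eta_{b,t-k})/\alpha!$, and $W_{\alpha,j}$ is its centred sum divided by $\sqrt{n-k}$. In particular, $c_{0,j}=0$ and $W_{0,j}=S_j$. The coefficients with $|\alpha|=1$ form $\bar X_j$ in the $\theta$-directions and vanish in the others. Thus
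\begin{gather}
\widehat R_j=S_j+\bar X_j\Delta+n^{-1/2}Y_j^R+\cO(1/n),\label{Rexp}\\
Y_j^R=\sum_{|\alpha|=1}(V^\alpha W_{\alpha,j}+c_{\alpha,j}Q^\alpha)+\sum_{|\alpha|=2}c_{\alpha,j}V^\alpha .\notag
\end{gather}
Similarly, $\widehat X_j=X_j+n^{-1/2}W_j^X+\cO(1/n)$. Each entry of $W_j^X$ is the centred sum of $\zeta_{a,t}\eta_{b,t-k}+\eta_{a,t}\zeta_{b,t-k}$ divided by $\sqrt{n-k}$, plus a linear form in $V$. The coefficients of this form are $O(\rho^k)$, because $\E\eta_t=\E\zeta_t=0$ makes them sums of covariances at distance $k$.

For regular sequences $A_t$ and $A_t'$,
\begin{equation}\label{cov}
\Cov\Big(S_j,\ \frac1{\sqrt{n-k}}\sum_{t=k+1}^n(A_t\eta_{b,t-k}+\eta_{a,t}A'_{t-k})\Big)=\E A_0\eta_{a,0}+\E A_0'\eta_{b,0}+O(\rho^k).
\end{equation}
To see this, index the summands of $S_j$ by $t'$. The terms with $A'$ are martingale differences, so only $t'=t$ contributes. For the terms with $A$, the expectation is zero if $t'>t$, and is $\E A_0\eta_{a,0}+O(\rho^k)$ if $t'=t$. If $t'<t$, the time $t'-k$ differs from both $t'$ and $t-k$. Integration by parts in $N_{t'-k}$ then bounds the expectation by $K\|\partial_{t'-k}A_t\|_2\le K\rho^{t-t'+k}$. This proves \eqref{cov}.

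For every vector $W$ we have $\E Z^\top W=\E S^\top W+O(1)$. So \eqref{zeta}, \eqref{cov} and Lemma \ref{lem:Z}(iii) give
\begin{equation}\label{WX}
\E Z^\top W^X=O(1),\qquad Z^\top W^X=\cO(\varpi).
\end{equation}

\emph{Step 4: the projection.} The columns of $\bar X$ lie in the range of $X$. Hence $S+\bar X\Delta=Z+XB$, where $B=(X^\top X)^{-1}X^\top(S+\bar X\Delta)$ is a vector of $r$ normalized sums. Put $\widetilde Z=\widehat R-\widehat XB$ and $Y=Y^R-W^XB$. Then $\widetilde Z_j=Z_j+n^{-1/2}Y_j+\cO(1/n)$. The quadratic form in \eqref{stat} equals
$$|\widetilde Z|^2-\widetilde Z^\top\widehat X(\widehat X^\top\widehat X)^{-1}\widehat X^\top\widetilde Z .$$
Multiply the inverse by a smooth cutoff in the rows of $\widehat X-X$ with $k\le m_0$, equal to one near zero and with small support. The product is $\cO(1)$, and for large $n$ it is unchanged on the event of Step 2. Let $F$ be the resulting expression times $1+2/n$.

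Since $X^\top Z=0$, \eqref{WX} gives $\widehat X^\top\widetilde Z=\cO(\varpi/\sqrt n)$. Also $|\widetilde Z|^2=F_0+2n^{-1/2}Z^\top Y+\cO(\lambda)$. This proves the first half of \eqref{Fexp}.

The same argument with weights $1-k_j/n$, for which $\sum_j(1-k_j/n)X_jZ_j=\cO(1/n)$, gives
$$\dot F=F-\sum_j(k_j/n)\widetilde Z_j^2+\cO(\kappa\lambda\sqrt m).$$
Replacing $\widetilde Z_j$ by $Z_j$ costs $\cO(\lambda m/\sqrt n)$. The resulting sum has mean $Jm^2/(2n)+O(\lambda)$. It differs from its mean by $\cO(\lambda\sqrt m)$, by Lemmas \ref{lem:sums}(iii) and \ref{lem:poly}. This proves the second half.

\emph{Step 5: the divergence.} The vector $Y$ is a sum of a fixed number of vectors $V'W$, with $V'$ scalar. By Lemma \ref{lem:sums}(i),
$$\dv(V'W)=V'\,\E Z^\top W+\sum_j\Cov(Z_j,V')W_j+\cO(m/\sqrt n).$$
Bessel's inequality gives $\sum_j|\Cov(Z_j,V')|\le K\sqrt m$. So the middle term is $\sqrt m$ times a normalized sum. The same inequality gives $\E Z^\top W=O(\sqrt m)$ for the terms of $Y^R$ containing $c_{\alpha,j}$, and \eqref{WX} covers $W^XB$. By \eqref{cov} and \eqref{norm}, the terms $V^\alpha W_{\alpha,j}$ contribute $-mU/2$ plus a normalized sum to the total of the $V'\,\E Z^\top W$. This proves \eqref{divY}.
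\end{proof}

\subsection{Decay of characteristic functions}

For $0\le w\le1$ put $F_w=F_0+2wn^{-1/2}Z^\top Y$. By Lemma \ref{lem:Z}(iii) and \eqref{divY},
\begin{equation}\label{diff}
F_1-F_0=-(m/\sqrt n)\{U+\cO(\kappa)\}.
\end{equation}
Let $\nu=11$ if $d\ge11$, and $\nu=5$ otherwise. For a frequency $s>0$, write $\tau=s\sqrt m$ and $\Xi_\tau=(1+\tau)^{-\nu/2}$. From now on, $\tau\le1/(\kappa\lambda)$.

\begin{lemma}\label{lem:decay}
If $A=\cO(1)$, then $|\E Ae^{\ii sF_w}|\le K\,\Xi_\tau$, uniformly in $w$.
\end{lemma}
\begin{proof}
We may assume $\tau\ge1$. Since $\langle u_*,DF_0\rangle=2F_0+2Z^\top TZ$, Lemma \ref{lem:Z} and \eqref{diff} give
$$\Lambda:=\langle u_*,DF_w\rangle/(2d)=1+\cO(\kappa).$$
Let $\varrho$ be smooth, supported in $[1/2,3/2]$ and equal to one near 1. Then
$$\E A\varrho(\Lambda)e^{\ii sF_w}=(2\ii sd)^{-1}\E\,\delta\big(A\varrho(\Lambda)\Lambda^{-1}u_*\big)e^{\ii sF_w}.$$
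The divergence is a sum of two terms, each an $\cO(\sqrt m)$ variable times a smooth function of $\Lambda$ supported in $[1/2,3/2]$. The step can thus be repeated, and each repetition gains a factor $K/\tau$.

It remains to treat $A'=A\{1-\varrho(\Lambda)\}$. For each integer $L$, the function $\{1-\varrho(x)\}/(x-1)^L$ is bounded together with all its derivatives. Hence $A'=\cO(\kappa^L)$. If $m\ge n^{1/4}$, then $\kappa\le2\lambda^{1/8}$ and $\tau\le\lambda^{-3/2}$, and a large $L$ finishes the proof.

Let $m<n^{1/4}$, so that $\kappa\le2m^{-1/2}$. Let the columns of $\mathsf O$ be an orthonormal basis of the range of $\Pi$, and put $Z'=\mathsf O^\top(Z+wn^{-1/2}Y)\in\mathbb R^d$. Then $F_w=|Z'|^2+\cO(\lambda)$ and $s\lambda\le1$. We can therefore absorb $e^{\ii s(F_w-|Z'|^2)}$ into $A'$.

The fields $u'=\mathsf O^\top u$ satisfy $(\langle u_i',DZ_j'\rangle)=I+\mathsf E$, where the matrix $\mathsf E$ is $\cO(m/\sqrt n)=\cO(n^{-1/4})$. Put $\tilde u=\sum_{c<L}(-\mathsf E)^cu'$. Then $\tilde u_i=\cO(\sqrt m)$ and $(\langle\tilde u_i,DZ_j'\rangle)=I+\cO(n^{-L/4})$. For $0\le i\le\nu$ define
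$$\Psi_i(z)=\prod_{j\le i}\int_0^{z_j}e^{\ii sx^2}dx\ \prod_{j>i}e^{\ii sz_j^2}.$$
Then $\Psi_0(z)=e^{\ii s|z|^2}$ and $\partial\Psi_i/\partial z_i=\Psi_{i-1}$. Fresnel integrals are bounded, so $|\Psi_\nu|\le Ks^{-\nu/2}$. Each $\|\nabla\Psi_i(Z')\|_2$ is at most a fixed power of $n$. With $A_0=A'$ and $A_i=\delta(A_{i-1}\tilde u_i)$, integration by parts gives
$$\E A_{i-1}\Psi_{i-1}(Z')=\E A_i\Psi_i(Z')+O(n^{K_1-L/4}),$$
where $K_1$ does not depend on $L$. Therefore
$$|\E A'\Psi_0(Z')|\le K\kappa^Lm^{3\nu/4}\tau^{-\nu/2}+Kn^{K_1-L/4}.$$
Since $\tau\le n$, a large $L$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Part (a).} Expansion \eqref{Rexp} holds for every $m\le n/2$. It gives $\widehat R=W+\cO(\sqrt\lambda)$ in Euclidean norm, where $W=S+\bar X\Delta$. Take $\mathcal G$ independent of $W$ and differentiate $\E\Psi(\sqrt xW+\sqrt{1-x}\,\mathcal G)$ in $x$. Integration by parts, as in Nourdin and Peccati (2012, Section 6.1), bounds the derivative by $\frac12\E\|(\langle u_{W_i},DW_j\rangle)-\Omega\|$. This is $O(m/\sqrt n)$ by Lemma \ref{lem:sums}(i).

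\medskip\noindent
\emph{Part (b).} Put
$$\ee=e^{\ii sF_0},\quad f(s)=\E\ee,\quad\chi(s)=(1-2\ii s)^{-d/2},\quad\sigma=\frac{2\ii s}{1-2\ii s},\quad\kappa_\tau=\min\{1,\kappa(1+\tau)\}.$$
We have $\sigma=2\ii s(1+\sigma)$. Each of $|\sigma|$, $\kappa$ and $\min(1,\sqrt\lambda\,\tau)$ is at most $2\kappa_\tau$. Every error term below is bounded by Lemma \ref{lem:decay}.

\emph{Step 1: two identities.} Recall that $Z_j=\delta(u_j)$ and $\langle u_j,DF_0\rangle=2Z_j+2(TZ)_j$. Hence, for any smooth vector $H$,
\begin{equation}\label{I1}
(1-2\ii s)\,\E[Z^\top H\,\ee]=\E[(\dv H+2\ii sH^\top TZ)\,\ee].
\end{equation}

For a normalized sum $W$, let $c_j=\Cov(W,Z_j)$, so that $\sum_j|c_j|\le K\sqrt m$. Lemmas \ref{lem:sums}(i) and \ref{lem:Z}(iii) give
$$\langle u_W,DF_0\rangle=2c^\top Z+2n^{-1/2}Z^\top W'=2c^\top Z+\Cov(W,F_0)+\cO(\kappa m/\sqrt n),$$
and $\Cov(W,F_0)=O(m/\sqrt n)$. By \eqref{I1}, $\E[c^\top Z\ee]=\sigma\E[c^\top TZ\ee]$, where $c^\top TZ=\cO(m/\sqrt n)$. Since $\E[W\ee]=\ii s\E[\langle u_W,DF_0\rangle\ee]$, we obtain
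\begin{equation}\label{I2}
\E[W\ee]=\ii s\Cov(W,F_0)f+O(\kappa_\tau\sqrt\lambda\,\tau\,\Xi_\tau)=O(\sqrt\lambda\,\tau\,\Xi_\tau).
\end{equation}

\emph{Step 2: a differential equation.} Apply \eqref{I1} with $H=Z$ and then with $H=TZ$. This gives
$$\mathcal E(s):=(1-2\ii s)\E[F_0\ee]-df=\E[\tr T\,\ee]+\sigma\E[\{\dv(TZ)+2\ii s|TZ|^2\}\ee].$$
Here $\tr T$ is $m/\sqrt n$ times a normalized sum, and $|TZ|^2=\cO(m^2/n)$. Moreover, $\sum_i\langle u_i,DT_{ij}\rangle=\E(T^\top Z)_j+\lambda W_j'$. By Lemma \ref{lem:Z}(i),
$$\dv(TZ)=\sum_{i,j}\langle u_i,DT_{ij}\rangle Z_j+\tr T+\|T\|^2=\frac m{\sqrt n}W+\lambda Z^\top W'+\|T\|^2 .$$
By Lemma \ref{lem:Z}, the last two terms add up to a constant $O(m^2/n)$ plus $\cO(\kappa m^2/n)$. Apply \eqref{I2} to $\tr T$ and to $W$. We get
$$\mathcal E(s)=\ii s\gamma f+O(\kappa_\tau s(m^2/n)\Xi_\tau),$$
where $\gamma=O(m^2/n)$ does not depend on $s$.

By definition, $\mathcal E(0)=0$ and $\mathcal E'(0)=\ii(\Var F_0-2d)$. Divide by $s$, let $s\downarrow0$ and use Lemma \ref{lem:Z}(iv). This identifies $\gamma=(m^2/n)\{v+4J_0+O(\kappa)\}$. Since $f'=\ii(1+\sigma)(df+\mathcal E)$,
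\begin{equation}\label{ode}
f'-\frac{\chi'}\chi f=-(v+4J_0)\frac{m^2}n\,sf+O\Big(\kappa_\tau\frac{m^2}n\,s\,\Xi_\tau\Big).
\end{equation}

The function $|\chi|=(1+4\tau^2/m)^{-d/4}$ is decreasing. Because $d\ge\nu$, the ratio $|\chi|/\Xi_\tau$ is decreasing for $\tau\ge\nu m/(4d)$, and this threshold is bounded. Thus $|\chi(s)/\chi(s')|\le K\,\Xi_\tau/\Xi_{\tau'}$ for $0\le s'\le s$.

Variation of constants in \eqref{ode}, with $|f|\le K\,\Xi_\tau$, first gives $f-\chi=O(\min(1,\lambda\tau^2)\Xi_\tau)=O(\kappa_\tau\Xi_\tau)$. We may therefore replace $f$ by $\chi$ on the right of \eqref{ode}. Integrating again,
\begin{equation}\label{f0}
f=\chi\,\{1-\tfrac12(v+4J_0)\lambda\tau^2\}+O(\kappa_\tau\lambda\tau^2\,\Xi_\tau).
\end{equation}

\emph{Step 3: cancellation of $v$.} Taylor's formula gives
$$\E e^{\ii sF_1}-f=\ii s\E[(F_1-F_0)\ee]-s^2\int_0^1(1-w)\,\E[(F_1-F_0)^2e^{\ii sF_w}]\,dw .$$
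By \eqref{I1}, the first term is $n^{-1/2}\sigma\E[(\dv Y+2\ii sY^\top TZ)\ee]$. Since $Y^\top TZ=\cO(m\sqrt\lambda)$, \eqref{divY} turns it into
$$-\frac{m\sigma}{2\sqrt n}\E[U\ee]+\sigma\sqrt\lambda\,\E[W\ee]+O(|\sigma|\lambda(1+\tau)\Xi_\tau).$$
Use \eqref{I2}, Lemma \ref{lem:Z}(iv) and $|\sigma|\le2\min(\kappa\tau,\kappa_\tau)$. The first term is then $v\lambda\tau^2\chi+O(\kappa_\tau\lambda\tau(1+\tau)\Xi_\tau)$.

For the second term, \eqref{diff} gives $s^2(F_1-F_0)^2=\lambda\tau^2\{U^2+\cO(\kappa)\}$. Differentiation in $w$, together with the direct bound of Lemma \ref{lem:decay}, shows that
$$\E[U^2e^{\ii sF_w}]=\E[U^2\ee]+O(\min(1,\sqrt\lambda\,\tau)\Xi_\tau).$$
Since $U$ is uncorrelated with $Z$, Step 1 gives $\langle u_U,DF_0\rangle=\cO(m/\sqrt n)$. In the same way, therefore,
$$\E[U^2\ee]=\E[\{\langle u_U,DU\rangle+\ii sU\langle u_U,DF_0\rangle\}\ee]=v\chi+O(\kappa_\tau\Xi_\tau).$$
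The second term is thus $-\frac12v\lambda\tau^2\chi+O(\kappa_\tau\lambda\tau^2\Xi_\tau)$. On adding \eqref{f0}, the three multiples of $v$ cancel.

Finally, $s(F-F_1)=\cO(\kappa\lambda\tau)$ and $\kappa\lambda\tau\le1$. So $e^{\ii s(F-F_1)}=1+\cO(\kappa\lambda\tau)$, and
\begin{equation}\label{final}
\E e^{\ii sF}=\chi\,(1-2J_0\lambda\tau^2)+O(\kappa_\tau\lambda\tau(1+\tau)\Xi_\tau).
\end{equation}

\emph{Step 4: inversion.} We have $e^{-ds^2}\le|\chi|\le K\,\Xi_\tau$ and $|\log\chi-\ii sd+ds^2|\le Kds^3$. Hence
$$|e^{-\ii sd}\chi-e^{-ds^2}|\le K\min(1,\tau^3/\sqrt m)\,\Xi_\tau .$$
The function
$$\widetilde G(x)=G_d(x)-\frac{J_0m^2}{dn}\,y\phi(y)$$
has Fourier--Stieltjes transform $\chi-2J_0\lambda\tau^2e^{\ii sd-ds^2}$, and its derivative is $O(m^{-1/2})$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3), with cutoff $\tau=1/(\kappa\lambda)$, and \eqref{final} give
$$\sup_x|\PP(F\le x)-\widetilde G(x)|\le K\kappa\lambda+K\lambda\int_0^\infty\big\{\kappa_\tau(1+\tau)+\tau\min(1,\tau^3/\sqrt m)\big\}\Xi_\tau\,d\tau .$$

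If $d\ge11$, the integral is at most $K\kappa\int_0^\infty(1+\tau)^{4-11/2}d\tau\le K\kappa$. If $5\le d\le10$, it is at most $K\int_0^\infty(1+\tau)^{-3/2}d\tau$, and $\kappa$ is bounded below because $m$ is bounded. Replacing $m/d$ by $1/J$ in $\widetilde G$, and $F$ by $C$, costs $O(1/n)$. This proves (b).

\medskip\noindent
\emph{Part (c).} By \eqref{Fexp}, $\dot F+Jm^2/(2n)=F_1+\cO(\lambda\sqrt m)$. For $\tau\le1/(2\lambda)$, Lemma \ref{lem:decay} and Step 3 show that its characteristic function is $\chi+O(\lambda\tau(1+\tau)\Xi_\tau)$. The smoothing inequality gives the bound $K\lambda$. \qed

\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The claims for $C$ follow from (b) and $\sup_y|y\phi(y)|=(2\pi e)^{-1/2}$. Let $p_d$ be the density of $(\chi^2_d-d)/\sqrt{2d}$. The nonuniform local limit theorem (Petrov, 1975, Chapter VII) gives $(1+|y|)|p_d(y)-\phi(y)|\le Kd^{-1/2}$. With $c=J_0\lambda/J$,
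$$G_d(x+c(x-d))-G_d(x)=\int_1^{1+c}y\,p_d(wy)\,dw=c\,y\phi(y)+O(\kappa\lambda).$$
Applying (b) at the point $x+c(x-d)$ gives the bound for $C^\dagger$. The local limit theorem also gives $\sup_x\{G_d(x+a)-G_d(x)\}\asymp\min(1,a/\sqrt d)$ for $a>0$ and large $d$. With (c), this gives the claim for $\dot C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
The unstandardized residuals are $\varepsilon_t(\theta)=c_*(\theta)+\varepsilon_t+\sum_{i\ge1}c_i(\theta)\varepsilon_{t-i}$, where $c_*$ and the $c_i$ are smooth and vanish at $\theta_0$. Near $\theta_0$, every derivative of $c_i$ decays geometrically in $i$. This settles case (i). In case (ii), the same is true of $\beta_0^{-i/2}c_i$.

Put $a_t=\alpha_0\xi_t^2+\beta_0\ge\beta_0$. Then $h_t=\omega_0\sum_{i\ge0}a_{t-1}\cdots a_{t-i}$. Let $h_{t,j}$ be the part of this sum with $i\ge j$. Its mean decays geometrically, and $h_{t,j}/h_t\le\min(1,h_{t,j}/\omega_0)$. So $\|h_{t,j}/h_t\|_p\le K\rho^j$.

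A derivative of $h_t$ with largest lag $j$ equals $h_{t,j}$ times a product of a bounded number of ratios $\partial^ca_{t'}/a_{t'}$, and these have all moments. Termwise differentiation is justified by truncating the series and using the closedness of $D$. Hence $\log h_t$ and $h_t^{-1/2}$ are regular.

Let $y_{t,i}=\beta_0^{i/2}\varepsilon_{t-i}/\sqrt{h_t}$ for $i\ge0$. We have $\beta_0^ih_{t-i}/h_t\le\prod_{j=1}^i(\beta_0/a_{t-j})$, whose $L^p$ norm decays geometrically. Differentiating $y_{t,i}=\beta_0^{i/2}\xi_{t-i}\exp\{(\log h_{t-i}-\log h_t)/2\}$ gives
$$\|\partial_{t-j_1}\cdots\partial_{t-j_k}y_{t,i}\|_p\le K\rho^{\max(i,j_1,\dots,j_k)} .$$

Now $h_t(\theta)=\omega/(1-\beta)+\alpha\sum_{i\ge1}\beta^{i-1}\varepsilon_{t-i}^2(\theta)$. So $\varepsilon_t(\theta)/\sqrt{h_t}$ is a linear form, and $h_t(\theta)/h_t$ is a quadratic form, in $h_t^{-1/2}$ and the $y_{t,i}$. On a small enough neighbourhood of $\theta_0$, their coefficients and any given derivative of them grow in the indices at an arbitrarily small exponential rate. Both families are therefore admissible.

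It remains to bound $h_t/h_t(\theta)$. Put $H(b)=1+\sum_{i\ge1}b^i\varepsilon_{t-i}^2$, so that $H(\beta_0)\asymp h_t$. Near $\theta_0$ we have $\sum_{i\ge1}\beta^{-i/2}|c_i(\theta)|\le1/2$. The triangle inequality in the weighted $\ell^2$ norm then gives $h_t(\theta)\ge H(\beta)/K$. By the Cauchy--Schwarz inequality, $H(\beta_0)^2\le H(\beta)H(\beta_0^2/\beta)$. Thus
$$h_t/h_t(\theta)\le K+K\sum_{i\ge1}(\beta_0/\beta)^iy_{t,i}^2 ,$$
and the supremum over a small neighbourhood has any prescribed moment. By the chain rule, $e_t(\theta)$ and $\log\{h_t(\theta)/h_t\}$ are admissible. So is the quasi-score, which is the gradient of $-\frac12[\log\{h_t(\theta)/h_t\}+e_t^2(\theta)]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LB}]
Take $\psi(x)=x$. The row of derivatives of $e_t$ in the ARMA coefficients is $\sum_{k\ge1}\mathsf x_k\xi_{t-k}$, with $|\mathsf x_k|\le K\rho^k$. Thus $r=p+q$ and $X_k=\sqrt{1-k/n}\,\mathsf x_k$. The columns of $\bar X$ for the mean and the variance vanish. The matrix $\Sigma$ is block diagonal, so the ARMA part of $\Delta$ is
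$$-\Big(\sum_{k\ge1}\mathsf x_k^\top\mathsf x_k\Big)^{-1}\sum_{k\ge1}\mathsf x_k^\top\,n^{-1/2}\sum_{t=1}^n\xi_t\xi_{t-k}.$$
Comparison with $(X^\top X)^{-1}X^\top S$ gives $B=\cO(n^{-1/2}+\rho^m)$. This is $\cO(n^{-1/2})$ for $m\ge K_0\log n$. Hence
$$|\widehat R|^2=|\widetilde Z+\widehat XB|^2=|\widetilde Z|^2+\cO(\varpi/n).$$
The Ljung--Box statistic is $(1+2/n)|\widehat R|^2$. It therefore has the first expansion in \eqref{Fexp}, and the proof of (b) applies unchanged.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bhattacharya, R. N. and J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.

Box, G. E. P. and D. A. Pierce (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.

Chen, Y.-T. (2008). A unified approach to standardized-residuals-based correlation tests for GARCH-type models. \emph{J. Appl. Econometrics} 23, 111--133.

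Davies, N., C. M. Triggs and P. Newbold (1977). Significance levels of the Box--Pierce portmanteau statistic in finite samples. \emph{Biometrika} 64, 517--522.

Delgado, M. A. and C. Velasco (2011). An asymptotically pivotal transform of the residuals sample autocorrelations with application to model checking. \emph{J. Amer. Statist. Assoc.} 106, 946--958.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Francq, C., T. Verdebout and J.-M. Zako\"ian (2023). Portmanteau tests for semiparametric nonlinear conditionally heteroscedastic time series models. In \emph{Research Papers in Statistical Inference for Time Series and Related Models}, 123--153. Springer.

Gaunt, R. E., A. Pickett and G. Reinert (2017). Chi-square approximation by Stein's method with application to Pearson's statistic. \emph{Ann. Appl. Probab.} 27, 720--756.

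G\"otze, F. and C. Hipp (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.

Gourieroux, C. and J. Jasiak (2023). Generalized covariance estimator. \emph{J. Bus. Econom. Statist.} 41, 1315--1327.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.

Kan, R. and X. Wang (2010). On the distribution of the sample autocorrelation coefficients. \emph{J. Econometrics} 154, 101--121.

Katayama, N. (2008). An improvement of the portmanteau statistic. \emph{J. Time Ser. Anal.} 29, 359--370.

Li, W. K. and T. K. Mak (1994). On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. \emph{J. Time Ser. Anal.} 15, 627--636.

Ljung, G. M. and G. E. P. Box (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.

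Mahdi, E. (2020). New mixed portmanteau tests for time series models. arXiv:2008.08176.

McLeod, A. I. and W. K. Li (1983). Diagnostic checking ARMA time series models using squared-residual autocorrelations. \emph{J. Time Ser. Anal.} 4, 269--273.

Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

Psaradakis, Z. and M. V\'avra (2019). Portmanteau tests for linearity of stationary time series. \emph{Econometric Rev.} 38, 248--262.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Velasco, C. and X. Wang (2015). A joint portmanteau test for conditional mean and variance time-series models. \emph{J. Time Ser. Anal.} 36, 39--60.

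Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1--39.

Wong, H. and S. Ling (2005). Mixed portmanteau tests for time-series models. \emph{J. Time Ser. Anal.} 26, 569--579.

Xiao, H. and W. B. Wu (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24, 577--599.

\endgroup
\end{document}
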